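# On the Limits of Certifying Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a data publisher can bound the true privacy loss of label differential privacy when public features predict the label. Busa-Fekete, Muñoz Medina, Syed and Vassilvitskii gave nearest neighbor bounds for the worst case loss and for the fraction $J(\tau)$ of users whose expected loss exceeds $\tau$. We improve both under their smoothness assumption, in every separable metric space, and prove matching lower bounds. For the extreme values of the regression function, which determine the worst case loss, we find the exact minimax constant for smoothness exponents $\lambda\le1$. For $J(\tau)$ we determine the least slack in $\tau$ needed to certify a tail of mass $\alpha$ with tolerance $\varepsilon$. For fixed $\tau$, and $\alpha,\varepsilon$ above the level of sampling noise, this slack has order

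$$\Big(\frac{\log n}{n}\Big)^{\frac{\lambda}{2\lambda+1}}\frac{\log^2(1/\varepsilon)}{\log n\,\log(1/\min\{\alpha,\varepsilon\})}.$$

We also find the dependence on $\tau$. One confidence bound is optimal throughout, without being given $\alpha$ or $\varepsilon$.

## 1 Introduction

Label differential privacy protects a user's label and treats the feature vector as public. When the features predict the label, an observer learns more than the nominal privacy parameter suggests. Busa-Fekete et al. [3] expressed this loss through the regression function $\eta(\boldsymbol x)=\mathbf P(Y=1\mid \boldsymbol X=\boldsymbol x)$ and bounded it from data, building on Reeve and Kabán [18]. Later auditing measures also depend on $\eta$ [2].

These bounds estimate $\eta$ separately for each user, which can be wasteful. Suppose that the loss is unacceptable when $\eta(\boldsymbol x)<t$, and that many users have $\eta$ slightly above $t$. If the gap is smaller than a pointwise confidence interval, none of these users can be cleared. Yet the publisher only needs to know how many users fall below $t$, and that is easier than identifying them.

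We determine how much easier it is. Theorems 2 and 3 give the optimal trade-off between the level of the loss, the mass of its tail and the tolerance on that mass. Theorem 1 gives the exact constant for the worst case. We need no density, doubling or margin condition, and the feature distribution is unknown.

Several lines of work are close to ours. Reeve and Kabán [18, 19] bound the error of estimating a supremum in a metric space, without sharp constants. Korostelev [14] and Lepski [15] found exact constants for the uniform norm and for the maximum of a Hölder function on an interval under Gaussian noise. Munch and Gerds [17] give asymptotic inference for sublevel probabilities under regularity conditions, and Brennan et al. [1] give confidence bounds for the tail of a mixing distribution. Polynomial approximation and moment matching are established tools for nonsmooth functionals [4, 9, 10, 16, 21] and composite tests [12, 13]. For the $L_1$ norm, the estimators of [9, 16] smooth at one bandwidth and reach the scale $(n\log n)^{-\lambda/(2\lambda+1)}$. Our problem requires a finer scale, so we combine many bandwidths.

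## 2 Privacy loss in binary classification

Let $\mu$ be the law of $\boldsymbol X$, with support a separable metric space $(\mathcal X,\rho)$, and let $p_+=\mathbf P(Y=1)$. Each released label is flipped with probability $\pi\in(0,1/2)$. As in [3], the publisher holds a sample with clean labels. Write $h(u)=(2u-1)\operatorname{logit}u$ and $L=\log n$.

**Definition 1** ([3])**.** *The instance-based privacy loss $\nu(y,\tilde y,\boldsymbol x)$ is the log odds of $Y=y$ given $\tilde Y=\tilde y$ and $\boldsymbol X=\boldsymbol x$, minus the prior log odds of $Y=y$.*

The smoothness assumption of [3] is the following one from [5, 18]. The constant $\omega$ is called $C_\lambda$ in [3].

**Definition 2.** *The function $\eta$ is measure-smooth with parameters $\lambda,\omega>0$ if, for all $\boldsymbol x,\boldsymbol x'\in\mathcal X$,*

$$|\eta(\boldsymbol x)-\eta(\boldsymbol x')|\le\omega\,\mu\{\boldsymbol z:\rho(\boldsymbol x,\boldsymbol z)<\rho(\boldsymbol x,\boldsymbol x')\}^\lambda .$$

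Fix $p_0\in(0,1/4]$. Let $\mathcal P$ be the class of measure-smooth distributions with $p_+\in[p_0,1-p_0]$. Our estimators use $\lambda$ and $\omega$. The positive constants $c,C,n_0$ depend only on $\lambda,\omega,p_0$, and in particular not on the metric space. We assume $n\ge n_0$ throughout.

## 3 Sharp worst case guarantees

With $m=\inf\eta$ and $M=\sup\eta$, the worst case loss is

$$\nu_{\max}=\log\tfrac{1-\pi}{\pi}+\max\{\operatorname{logit}M-\operatorname{logit}p_+,\ \operatorname{logit}p_+-\operatorname{logit}m\}.$$

Complementing the labels exchanges $m$ and $1-M$, so we treat $m$. Define

$$e_n(m)=\frac12\,\omega^{\frac1{2\lambda+1}}\left(\frac{\lambda+1}{\lambda^2}\cdot\frac{m(1-m)\log(n/m)}{n}\right)^{\frac{\lambda}{2\lambda+1}}.$$

Hold out $\lfloor n/L\rfloor$ of the $n$ examples. At each held-out point, average the labels of its $\lceil n^{\lambda/(\lambda+1)}\rceil$ nearest other held-out points, and let $\check m$ be the smallest average. Put

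$$H=2e_n(\check m),\qquad p=(H/\omega)^{1/\lambda},\qquad k=\lceil np\rceil,\qquad N=\lceil L^2/p\rceil .$$

Use the first $N$ held-out points as centers. For center $i$, let $\hat\eta_i$ be the weighted mean label of its $k$ nearest neighbors among the remaining examples. The $q$-th neighbor has weight $w_q=1-(q/k)^\lambda$, which is the kernel of [14] applied to ranks. Set

$$\hat m=\min_{i\le N}\hat\eta_i+\frac{2\lambda-1}{2(2\lambda+1)}H,$$

and set $\hat m=0$ if any step is undefined.

**Theorem 1.** *Fix $0<\theta<\lambda/(\lambda+1)$ and $\zeta\in(0,1)$.*

*(a) Uniformly over the distributions in $\mathcal P$ with $m\ge n^{-\theta}$, we have $|\hat m-m|\le(1+\zeta)e_n(m)$ with probability $1-o(1)$.*

*(b) Let $\lambda\le1$, $\omega\ge2^\lambda$ and $v_n\in[n^{-\theta},1/2]$. For every estimator $\tilde m$ there is a distribution in $\mathcal P$, with real features and $m=(1+o(1))v_n$, under which $|\tilde m-m|>(1-\zeta)e_n(m)$ with probability at least $1/2-o(1)$.*

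The constant has the form familiar from the interval [14, 15]. Thus, for $\lambda\le1$, no metric space is harder than the line. At $\lambda=1$ and $m=1/2$, the bound of [3, Theorem 1] with its best $k$ is asymptotically six times $e_n(m)$. For small $m$, where the privacy loss is large, the ratio has order $m^{-\lambda/(2\lambda+1)}$. All proofs are in the appendices.

## 4 Certifying the expected privacy loss

The expected loss of a user with features $\boldsymbol x$ is $\bar\nu(\boldsymbol x)=g_{p_+}(\eta(\boldsymbol x))$ [3], where

$$g_p(u)=(2u-1)(\operatorname{logit}u-\operatorname{logit}p)+h(\pi).$$

This function is convex in $u$ and infinite at $0$ and $1$. We want an upper confidence bound for $J(\tau)=\mathbf P(\bar\nu(\boldsymbol X)>\tau)$. Since $\bar\nu(\boldsymbol X)$ may have an atom just below $\tau$, tightness must be measured with some slack in $\tau$.

**Definition 3.** *A statistic $\tilde J$ is valid if $\tilde J\ge J(\tau)$ with probability at least $3/4$ throughout $\mathcal P$. It has slack $\Delta$ at $(\tau,\alpha,\varepsilon)$ if $\tilde J\le\alpha+\varepsilon$ with probability at least $3/4$ under every distribution in $\mathcal P$ with $J(\tau-\Delta)\le\alpha$.*

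For convenience we now take $2n$ examples: a main sample $(\boldsymbol X_i,Y_i)_{i\in[n]}$ and a pilot sample of size $n$. We first bound

$$F_n(t)=\tfrac1n\#\{i:\eta(\boldsymbol X_i)\le t\}$$

on the grid $t\in\{1/n,2/n,\dots,1\}$. Put

$$\bar t=\max\{t,(L/n)^{\frac\lambda{\lambda+1}}\},\qquad d=d(t)=(\bar tL/n)^{\frac\lambda{2\lambda+1}},\qquad k=\lceil nd^{1/\lambda}\rceil,\qquad D=D(t)=C_1d,$$

where $C_1=84+9\cdot32^\lambda\omega$. Also put

$$K=\lfloor\kappa L\rfloor,\qquad W=AK,\qquad \xi=e^{-4K},\qquad \Theta=144^K9^W/\xi .$$

The integer $A$ and the constant $\kappa\le1/4$ depend only on $\lambda$ and are specified in Appendix C.

**Localization.** Let $\tilde\eta_i$ be the mean label of the $k$ pilot points nearest to $\boldsymbol X_i$. Call $i$ *low* if $\tilde\eta_i<t-D/3$, *high* if $\tilde\eta_i>t+D/3$, and *middle* otherwise. We will estimate the moments

$$M_j=\frac1n\sum_{i\text{ middle}}x_i^j,\qquad x_i=\frac{\eta(\boldsymbol X_i)-t}{D}.$$

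**Blocks.** In a general metric space one example can be a near neighbor of all the others, so averages of nearest neighbor statistics need not concentrate. We avoid this by threshold blocking, following Higgins et al. [11].

Given an integer $b$, form the neighborhood of each main point from that point and its $b-1$ nearest neighbors. Choose a maximal family of disjoint neighborhoods. Attach every uncovered point to a chosen neighborhood that meets its own. Finally, cut each resulting cluster into blocks with sizes in $[b,2b)$.

Let $q_0$ be the power of two in $[k/K,2k/K)$. For $l=0,\dots,W$, put $q_l=2^{-l}q_0$ and form the level $l$ blocks using $b_l=2Kq_l$. For each $i$, choose pairwise disjoint sets $S_{f,l}$, for $f\in[K]$ and $0\le l\le W$, such that $S_{f,l}$ has $q_l$ elements and lies in the level $l$ block of $i$. This can be done from $l=W$ downward, because $K\sum_{l'>l}q_{l'}<Kq_l$. These choices use only the features, with ties broken by index.

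**Moments.** For a middle $i$, let $Z_{f,l}=(\text{mean label on }S_{f,l}-t)/D$ and $Z_{f,-1}=0$. For $1\le j\le K$ define

$$U_{i,j}=\sum_{\substack{l_1,\dots,l_j\ge0\\ l_1+\dots+l_j\le W}}\ \prod_{f=1}^j\,(Z_{f,l_f}-Z_{f,l_f-1}).\tag{1}$$

Truncating by the sum of the levels is the sparse grid idea used in multi-index Monte Carlo [8]; a related truncation appears in [20]. Clip each $U_{i,j}$ to $[-\Theta,\Theta]$, sum over the middle $i$, and divide by $n$ to obtain $\hat M_j$. Set $\hat M_0=M_0$, which is observed.

**The bound.** As in local moment matching [10], we pass from moments to a bound by linear programming:

$$\hat F(t)=\frac{\#\text{low}}n+\max\Big\{0,\ \inf_P\Big(\sum_{j=0}^Kc_j\hat M_j+3\xi\sum_{j=1}^K|c_j|\Big)\Big\}.\tag{2}$$

The infimum is over polynomials $P(x)=\sum_{j\le K}c_jx^j$ with $P(x)\ge\mathbb I\{x\le0\}$ on $[-1,1]$. Let $\hat F'$ be the same statistic computed with complemented labels.

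Let $I$ be the closed interval of radius $\sqrt{2L/n}$ around the mean pilot label. If $I\not\subset(0,1)$, output $1$. Otherwise let $\bar g=\max_{p\in I}g_p$. For $\tau\ge h(\pi)$, the set $\{\bar g\le\tau\}$ is an interval $[u_0,1-u_1]$ containing $1/2$. Round $u_0,u_1$ up to grid points $t_0,t_1$. If every index is high in both $\hat F(t_0)$ and $\hat F'(t_1)$, output $\hat J(\tau)=0$. Otherwise output

$$\hat J(\tau)=\psi\big(\hat F(t_0)+\hat F'(t_1)\big),\qquad\psi(z)=z+\sqrt{2zy}+2y,\qquad y=\frac{\log(4/\delta)}n.\tag{3}$$

The construction rests on the next lemma. It recovers order $\log n$ moments to polynomial accuracy, within a window only as wide as the uniform estimation error.

**Lemma 1.** *With probability at least $1-7n^{-3}$, the following hold for all grid points $t$ and both labelings. Low indices have $x_i<-1/9$, high indices have $x_i>1/9$, and middle indices have $|x_i|\le1$. Moreover, $|\hat M_j-M_j|\le3\xi$ for all $j\le K$.*

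To state the rate, put

$$s=\tau-h(\pi),\qquad s_n=\tfrac\lambda{\lambda+1}\log(n/L),\qquad\Lambda(u)=\log\big(1/\max\{u,1/n\}\big).$$

Define $\Delta_n=r\varphi$, where

$$r=e^{\frac{\lambda+1}{2\lambda+1}s}\Big(\frac Ln\Big)^{\frac\lambda{2\lambda+1}},\qquad\varphi=\frac{\Lambda(\varepsilon)^2}{L\,\Lambda(\min\{\alpha,\varepsilon\})}.\tag{4}$$

The condition $s\le s_n$ is equivalent to $r\le1$.

**Theorem 2.** *Let $\mathbf P\in\mathcal P$, $\delta\in[n^{-2},1/4]$ and $s\ge0$. Then $J(\tau)\le\hat J(\tau)$ with probability at least $1-\delta$. Suppose in addition that $s\le s_n$, $\alpha\in[0,1/2]$,*

$$20\sqrt{\alpha\log(4/\delta)/n}\le\varepsilon\le1/10,\qquad\text{and}\qquad J(\tau-C\Delta_n)\le\alpha .$$

*Then $J(\tau)\le\hat J(\tau)\le\alpha+\varepsilon$ with probability at least $1-\delta$.*

**Theorem 3.** *Let $\omega\ge2^\lambda$, $s\in[1,s_n]$, $\alpha\in[0,1/2]$ and $\varepsilon\in[0,1/10]$. For every valid $\tilde J$ there is a distribution in $\mathcal P$, with real features, such that $J(\tau-c\Delta_n)\le\alpha$ but $\tilde J>\alpha+\varepsilon$ with probability at least $2/3$. This holds even if $\mu$ and $p_+$ are known.*

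On the common range of these theorems, the least slack of a valid bound therefore has order $\Delta_n$, uniformly in $\tau$, $\alpha$ and $\varepsilon$.

## 5 Consequences

**Comparison with the nearest neighbor bound.** Theorem 2 of [3] shifts the thresholds for $\eta$ by a confidence radius of order at least $R_n=(L/n)^{\lambda/(2\lambda+1)}$. It also adds a term of order $n^{-1/2}$. For $s\ge1$ the loss has slope of order $e^s$ at the thresholds. The shift therefore corresponds to slack $e^sR_n$, as long as this is below a constant. The optimal slack is smaller:

| Tail mass $\alpha$ | Tolerance $\varepsilon$ | Optimal slack divided by $e^sR_n$ |
|---|---|---|
| constant | order $n^{-1/2}$ | $e^{-\lambda s/(2\lambda+1)}$ |
| $0$ | $0$ | $e^{-\lambda s/(2\lambda+1)}$ |
| constant | $1/L$ | $e^{-\lambda s/(2\lambda+1)}(\log L)/L$ |
| constant | constant | $e^{-\lambda s/(2\lambda+1)}/L$ |
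| $1/n\le\alpha\le\varepsilon$ | constant | $e^{-\lambda s/(2\lambda+1)}/(L\log(1/\alpha))$ |

The tolerance falls from order $n^{-1/2}$ to order $\sqrt{\alpha/n}$, with no additive floor. The range of $s$ resolved to constant accuracy grows from $\frac\lambda{2\lambda+1}\log(n/L)$ to $\frac\lambda{\lambda+1}\log(n/L)$.

**Tuning $\pi$.** For $\delta\ge1/n$, running (3) with $\delta/n$ gives a bound that holds for all $\pi$ and $\tau\ge h(\pi)$ at once, with probability at least $1-\delta$ (Appendix D). The publisher may then choose $\pi$ after seeing the data.

**Scope.** The constants in Theorem 2 are not optimized, and the logarithmic gains may need very large samples. We have run no experiments. We do not prove that the constant in Theorem 1(a) is optimal for $\lambda>1$.

## References

[1] J. Brennan, R. K. Vinayak, and K. Jamieson. Estimating the number and effect sizes of non-null hypotheses. In *ICML*, 2020.

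[2] R. Busa-Fekete, T. Dick, C. Gentile, A. Muñoz Medina, A. Smith, and M. Swanberg. Auditing privacy mechanisms via label inference attacks. arXiv:2406.02797, 2024.

[3] R. Busa-Fekete, A. Muñoz Medina, U. Syed, and S. Vassilvitskii. On the pitfalls of label differential privacy, 2021.

[4] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

[5] K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. In *NIPS*, 2014.

[6] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1992.

[7] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. In *STOC*, 2019. Full version: arXiv:1806.01838.

[8] A.-L. Haji-Ali, F. Nobile, and R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.*, 132, 2016.

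[9] Y. Han, J. Jiao, and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields*, 177, 2020.

[10] Y. Han, J. Jiao, and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *COLT*, 2018.

[11] M. J. Higgins, F. Sävje, and J. S. Sekhon. Improving massive experiments with threshold blocking. *PNAS*, 113, 2016.

[12] A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.*, 30, 2002.

[13] L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

[14] A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 38, 1993.

[15] O. V. Lepski. Estimation of the maximum of a nonparametric signal to within a constant. *Theory Probab. Appl.*, 38, 1993.

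[16] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

[17] A. Munch and T. A. Gerds. Nonparametric inference for sublevel-set probabilities of conditional average treatment effect functions. arXiv:2605.15373, 2026.

[18] H. W. J. Reeve and A. Kabán. Fast rates for a kNN classifier robust to unknown asymmetric label noise. In *ICML*, 2019.

[19] H. W. J. Reeve and A. Kabán. Classification with unknown class-conditional label noise on non-compact feature spaces. In *COLT*, 2019.

[20] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

[21] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47, 2019.

## A Nearest neighbors under measure smoothness

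**Lemma 2.** *Fix $\boldsymbol x\in\mathcal X$.*

*(i) For $p\in(0,1]$, we have $\mu\{|\eta-\eta(\boldsymbol x)|\le\omega p^\lambda\}\ge p$. Consequently $\mu\{\eta\le m+2\omega p^\lambda\}\ge p$.*

*(ii) Let $z\in(0,1]$ and $q\le n'$. With probability at least $1-e^{-z^2q/4}$, the $q$ points nearest to $\boldsymbol x$ among $n'$ independent draws all satisfy $|\eta-\eta(\boldsymbol x)|\le\omega((1+z)q/n')^\lambda$.*

*Proof.* For $p<1$, take the smallest radius at which the closed ball around $\boldsymbol x$ has mass at least $p$. The open ball of that radius has mass at most $p$, so $|\eta-\eta(\boldsymbol x)|\le\omega p^\lambda$ on the closed ball. For $p\ge1$ this inequality holds everywhere. This proves (i), the second claim following from a choice of $\boldsymbol x$ with $\eta(\boldsymbol x)\le m+\omega p^\lambda$.

For (ii), take $p=(1+z)q/n'$. By Chernoff's bound, the closed ball contains fewer than $q$ draws with probability at most $\exp(-z^2q/(2+2z))$. ∎

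## B Proof of Theorem 1

**Upper bound.** The statements below hold with probability $1-o(1)$, uniformly over the class.

By Lemma 2, each preliminary average has conditional mean within $O(L^\lambda n^{-\lambda/(\lambda+1)})=o(m)$ of $\eta$ at its own point. By the same lemma, some held-out point has $\eta=(1+o(1))m$. Since $mn^{\lambda/(\lambda+1)}$ is polynomially large, Chernoff's bound puts every average within a factor $1+o(1)$ of its mean. Hence $\check m\sim m$. As $m\le1-p_0$, it follows that

$$H\sim2e_n(m)=o(m),\qquad kH^2\sim\frac{\lambda+1}{\lambda^2}m(1-m)\log\frac nm,\qquad\log N\sim\frac{\log(n/m)}{2\lambda+1}.\tag{5}$$

Both $k$ and $n/k$ are polynomially large, so every step of the estimator is defined. Riemann sums give

$$\frac{\sum_qw_q(q/k)^\lambda}{\sum_qw_q}\to\frac1{2\lambda+1},\qquad\frac{\sum_qw_q^2}{(\sum_qw_q)^2}\sim\frac{2(\lambda+1)}{(2\lambda+1)k}.$$

Condition on the held-out data and all features. Each $\hat\eta_i$ stochastically dominates the weighted mean of independent Bernoulli$(m)$ variables. Let $\sigma^2$ be the variance of that mean, and let $z=2\lambda H/(2\lambda+1)$. By (5), $z^2/(2\sigma^2)\sim\log N$. The normalized weights are $O(1/k)$ and $z=o(m)$, so the linear term in Bernstein's inequality is negligible. A union bound over the centers gives

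$$\min_i\hat\eta_i\ge m-\frac{2\lambda}{2\lambda+1}H-o(H).$$

For the other direction, let $p_*=(2e_n(m)/\omega)^{1/\lambda}$, so that $p_*\sim p$. By Lemma 2(i), one of the first $L^2/(2p_*)$ held-out points has $\eta\le m+2\omega(p_*/L)^\lambda=m+o(H)$. Fix such a point $i$, which is a center.

Apply Lemma 2(ii), with $z=1/L$, to every $q\in[L^4,k]$. It shows that, uniformly in $q\le k$, the $q$-th neighbor of this center has $\eta\le m+H(q/k)^\lambda+o(H)$. The conditional variance of $\hat\eta_i$ is $O(m/k)=o(H^2)$. Thus

$$\hat\eta_i\le m+\frac H{2\lambda+1}+o(H).$$

The shift in $\hat m$ centers these two bounds, giving $|\hat m-m|\le(1/2+o(1))H$.

**Lower bound.** Write $v=v_n$, and now put $H=(2-\zeta)e_n(v)$, $p=(H/\omega)^{1/\lambda}$ and $N=\lfloor1/(2p)\rfloor$. Let $\mu$ be Lebesgue measure on the intervals $[3j,3j+p]$, $j\in[N]$, with the remaining mass at the point $-10N$.

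Under $\mathbf P_0$, set $\eta=v$ on the intervals and $\eta=1/2$ at the atom. Under $\mathbf P_j$, change only the $j$-th interval, setting $\eta(3j+u)=v-H+\omega u^\lambda$. In all cases $p_+\in[1/4,1/2]$. We check Definition 2 for the three kinds of pairs.

- Within an interval, use $|u^\lambda-u'^\lambda|\le|u-u'|^\lambda$.
- For different intervals, the ball has mass at least $p$, and the values differ by at most $H=\omega p^\lambda$.
- For a pair involving the atom, the ball has mass at least $1/4$, and $\omega4^{-\lambda}\ge1/2$.

Let $R_j=d\mathbf P_j^n/d\mathbf P_0^n$. Under $\mathbf P_j$, $\log R_j$ is a sum of independent terms. Because $H=o(v)$, its variance is $O(\log N)$ and its mean is asymptotic to

$$\frac n{2v(1-v)}\int_0^p(H-\omega u^\lambda)^2\,du\sim(1-\zeta/2)^{2+1/\lambda}\log N.$$

Put $R_j'=R_j\,\mathbb I\{R_j\le N^{1-\zeta/2}\}$. Chebyshev's inequality gives

$$\mathbf E_0(R_j-R_j')=\mathbf P_j^n(R_j>N^{1-\zeta/2})=o(1).$$

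Given the features, the $R_j$ are independent under $\mathbf P_0$ and have mean one. The conditional variance of $N^{-1}\sum_jR_j'$ is therefore at most $N^{-\zeta/2}$. Together these facts give $\mathbf E_0|N^{-1}\sum_jR_j-1|\to0$.

So $\mathbf P_0^n$ and the mixture of the $\mathbf P_j^n$ have total variation distance $o(1)$. Their values of $m$ are $v$ and $v-H$, and the intervals of radius $(1-\zeta)e_n(m)$ around these two values are disjoint for large $n$. This proves (b). ∎

## C Proof of Lemma 1

Put

$$\gamma=\tfrac12\min\Big\{\frac\lambda{\lambda+1},\frac1{2\lambda+1}\Big\},\qquad G=\frac{1+2^\lambda}{1-2^{-\lambda/2}}.$$

Choose an integer $A$ with $2^{-\lambda A/2}G\le e^{-4}$, and let $\kappa=\gamma/\big(4\log(144\cdot9^Ae^8)\big)$. For every $t$,

$$d\le\bar t,\qquad \bar tL/d^2\le k\le2nd^{1/\lambda},\qquad n^\gamma\le k\le n^{1-\gamma},\qquad 2^W\le\Theta/\xi\le n^{\gamma/4}.\tag{6}$$

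In particular the $q_l$ are integers, and $20L\le b_l\le4k2^{-l}<n$.

By Lemma 2(ii), the following holds outside an event of probability $2n^{-3}$. For every $i$ and every $q\ge20L$, the $q$ nearest neighbors of $\boldsymbol X_i$ in either sample have $\eta$ within $\omega(4q/n)^\lambda$ of $\eta(\boldsymbol X_i)$. Assume this from now on.

**Localization.** Let $\bar\eta_i$ be the mean of $\tilde\eta_i$ given the features. Then $|\bar\eta_i-\eta(\boldsymbol X_i)|\le8^\lambda\omega d$. Outside an event of probability $4n^{-3}$, Bernstein's inequality gives, for all $i$, all $t$ and both labelings,

$$|\tilde\eta_i-\bar\eta_i|\le\sqrt{10\bar\eta_iL/k}+5L/k\le9d+\sqrt{10d\,|\bar\eta_i-t|}\le14d+\tfrac12|\bar\eta_i-t|.$$

The middle step uses (6) and $\bar\eta_i\le\bar t+|\bar\eta_i-t|$. By the choice of $C_1$,

$$\big|(\tilde\eta_i-t)/D-x_i\big|\le|x_i|/2+1/6 .$$

This implies the three claims about $x_i$.

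**Bias and variance.** Condition on the pilot sample and the main features, and fix a middle $i$. Every point of a level $l$ cluster has $\eta$ within $2\omega(4b_l/n)^\lambda$ of its value at the center of the chosen neighborhood. Hence $\eta$ varies on a block by at most

$$4\omega(4b_l/n)^\lambda\le4\cdot32^\lambda\omega d\,2^{-\lambda l}\le D2^{-\lambda l}.$$

Using (6) and $K\le L$, we obtain

$$|\mathbf EZ_{f,l}-x_i|\le2^{-\lambda l},\qquad\operatorname{Var}Z_{f,l}\le\frac{t+2D}{q_lD^2}\le2^l\,\frac{(t+2D)d^2}{\bar tD^2}\le2^l.$$

Let $\Gamma_{f,l}=Z_{f,l}-Z_{f,l-1}$ and $e_{f,l}=\mathbf E\Gamma_{f,l}$ for $l\le W$. Define also $e_{f,W+1}=x_i-\mathbf EZ_{f,W}$. Then

$$\sum_{l=0}^{W+1}e_{f,l}=x_i,\qquad|e_{f,l}|\le(1+2^\lambda)2^{-\lambda l},\qquad\|\Gamma_{f,l}\|_2\le6\cdot2^{l/2}.$$

Factors with different $f$ use disjoint labels, so they are independent. Expand $x_i^j=\prod_{f\le j}\sum_le_{f,l}$. The terms absent from $\mathbf EU_{i,j}$ are exactly those with $l_1+\dots+l_j>W$. Therefore

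$$|\mathbf EU_{i,j}-x_i^j|\le(1+2^\lambda)^j\sum_{l_1+\dots+l_j>W}2^{-\lambda(l_1+\dots+l_j)}\le2^{-\lambda W/2}G^K\le\xi.$$

The sum (1) has $\binom{W+j}j\le2^{W+K}$ terms, so

$$\|U_{i,j}\|_2\le2^{W+K}6^K2^{W/2}\le12^K3^W.$$

Clipping changes the mean by at most $\mathbf EU_{i,j}^2/\Theta\le\xi$. Thus $|\mathbf E\hat M_j-M_j|\le2\xi$.

**Concentration.** A label affects $U_{i,j}$ only if its example shares a block with $i$. It therefore affects at most $\sum_l2b_l\le16k$ of the summands of $\hat M_j$.

Finner's inequality [6] states that $\mathbf E\prod_if_i\le\prod_i\|f_i\|_R$ for nonnegative functions $f_i$ of independent variables, provided each variable enters at most $R$ of the functions. Taking $R=16k$ and applying Hoeffding's lemma gives, for all real $z$,

$$\mathbf E\exp\big(zn(\hat M_j-\mathbf E\hat M_j)\big)\le\exp(8nkz^2\Theta^2).$$

By (6),

$$\mathbf P\big(|\hat M_j-\mathbf E\hat M_j|>\xi\big)\le2\exp\Big(-\frac{n\xi^2}{32k\Theta^2}\Big)\le2\exp(-n^{\gamma/2}/32).$$

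A union bound over $t$, $j$ and the two labelings finishes the proof. ∎

## D Proof of Theorem 2

Write $\|P\|=\max_{[-1,1]}|P|$. Bernstein's growth inequality states that $|P(z)|\le\|P\|\max_\pm|z\pm\sqrt{z^2-1}|^K$ for complex $z$ and $\deg P\le K$. On $|z|=R$, the right side is at most $e^{KR}\|P\|$. Cauchy's estimate then bounds the coefficients of $P$:

$$|c_j|\le e^{KR}R^{-j}\|P\|\qquad\text{for all }R>0.\tag{7}$$

Taking $R=2$ gives $\sum_{j\ge1}|c_j|\le e^{2K}\|P\|$.

**Lemma 3.** *There is a universal constant $C_2\ge12$ with the following property. Let $a\ge1$, $\beta\in(0,1]$ and $K\beta\ge C_2a$.*

*(i) For each $w\in[0,1]$, some polynomial $Q$ of degree at most $K$ satisfies $\mathbb I\{x\le w-\beta\}\le Q(x)\le\mathbb I\{x<w\}+e^{-a}$ on $[-1,1]$.*

*(ii) For $w=144a^2/(K^2\beta)$, some polynomial $P$ of degree at most $K$ satisfies $P(x)\ge\mathbb I\{x\le0\}$ on $[-1,1]$, $P\le3e^{-a}$ on $[w,1]$, and $\|P\|\le e^{K\beta}$.*

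*Proof.* By [7, Lemma 25 of the full version], there is a polynomial $S$ of degree $O(a/\beta)$ such that $|S|\le1$ on $[-2,2]$ and $|S(x)-\operatorname{sign}x|\le e^{-a}$ for $\beta/2\le|x|\le2$. For (i), take $Q(x)=\big(1+e^{-a}-S(x-w+\beta/2)\big)/2$.

For (ii), note that $w\le\beta$. Let $T_j$ be the Chebyshev polynomial of degree $j=\lfloor K/2\rfloor\ge K/3$. Put

$$z(x)=1+\tfrac12(w-x)(2\beta-w+x),\qquad P=Q+e^{-a}\big(1+T_j(z)\big).$$

On $[-1,1]$ we have $-1\le z\le1+\beta^2/2\le\cosh\beta$. Hence $P\ge Q$, and $\|P\|\le1+e^{-a}(2+e^{K\beta/2})\le e^{K\beta}$.

On $[w,1]$ we have $|z|\le1$, so $P\le3e^{-a}$.

On $[w-\beta,0]$ we have $z\ge1+w\beta/2\ge\cosh(\sqrt{w\beta}/2)$. Thus $T_j(z)\ge\cosh(2a)\ge e^a$, and $P\ge1$. To the left of $w-\beta$, already $Q\ge1$. ∎

**Lemma 4.** *There is a constant $C_3\ge8$ such that the following holds on the event of Lemma 1. For every grid point $t$, we have $F_n(t)\le\hat F(t)$. For $\alpha\in[0,1/2]$, $\varepsilon\in[0,1/10]$ and $H=C_3\varphi D(t)$,*

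$$F_n(t+H)\le2\alpha+6L/n\quad\Longrightarrow\quad\hat F(t)\le F_n(t+H)+\varepsilon/16.$$

*Proof.* For every admissible $P$, the objective in (2) is at least $n^{-1}\sum_{i\text{ middle}}P(x_i)$, and exceeds it by at most $6\xi e^{2K}\|P\|$. High indices have $\eta>t$, so the first claim follows.

Put $a=\Lambda(\varepsilon)$ and $b=\Lambda(\min\{\alpha,\varepsilon\})$, so that $2<a\le b\le L$. Let $c_1$ be a small constant. If $a\ge c_1L$, then $\varphi\ge c_1^2$, so $H\ge D$ for large $C_3$. In this case $P\equiv1$ gives $\hat F(t)\le F_n(t+D)$, as required.

Otherwise $\varepsilon=e^{-a}$. Put $a'=a+5\le4a$. For small $c_1$ we have $C_2a'\le K$ and $6e^{-K}\le e^{-a'}$. Suppose that $P$ is admissible, $\|P\|\le e^K$, and $P\le3e^{-a'}$ on $[w,1]$ for some $w\le C_3\varphi$. Then

$$\hat F(t)\le F_n(t+H)+(\|P\|-1)F_n(t+H)+4e^{-a'}.$$

Since $5e^{-a'}\le\varepsilon/16$, it suffices to find such a $P$ with $(\|P\|-1)F_n(t+H)\le e^{-a'}$. We apply Lemma 3 with $a'$ in place of $a$.

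*Case $Kb/L<C_2a'$.* Here $b\le Ca$. Use part (i) with $w=\beta=C_2a'/K$. Then $w\le C\varphi$ and $\|P\|-1\le e^{-a'}$.

*Case $Kb/L\ge C_2a'$.* Use part (ii) with $\beta=b/L$. Then $w\le C\varphi$ and $\|P\|\le\min\{e^K,e^{b/4}\}$. In this case $b\ge4a'>a$, which forces $\alpha\le e^{-b}$. Hence

$$F_n(t+H)\le2e^{-b}+6L/n\le e^{-b/2},$$

and $\|P\|F_n(t+H)\le e^{-b/4}\le e^{-a'}$. ∎

Let $\mathcal E$ be the event that the conclusions of Lemma 1 hold, that $p_+\in I$, and that

$$\min_i\eta(\boldsymbol X_i)\le\inf\eta+2\omega(3L/n)^\lambda$$

for both labelings. Hoeffding's inequality and Lemma 2(i) give $\mathbf P(\mathcal E^c)\le10n^{-3}\le\delta/2$. Let $J_n(\tau)$ be the fraction of main points with $\bar\nu>\tau$.

**Validity.** Work on $\mathcal E$, where $g:=g_{p_+}\le\bar g$. If all indices are high for $t_0$, then

$$m>t_0+D(t_0)/9-2\omega(3L/n)^\lambda\ge t_0 .$$

The same holds for the other tail. So $J(\tau)=0$ whenever the estimator outputs zero.

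Otherwise, Lemma 4 gives $J_n(\tau)\le\hat F(t_0)+\hat F'(t_1)$. By Chernoff's bound, $J_n(\tau)\ge J(\tau)-\sqrt{2yJ(\tau)}$ with probability at least $1-\delta/4$. This inequality implies $J(\tau)\le\psi(J_n(\tau))\le\hat J(\tau)$.

For the simultaneous claim in Section 5, note that $\mathcal E$ does not depend on $(\tau,\pi)$, and that $J$ and $J_n$ depend on them only through $s$. Fix an integer $0\le j<n$. As $s$ ranges over the values with $J>\psi(j/n)$, the events $\{J_n\le j/n\}$ are nested, and each has probability at most $e^{-ny}$. So does their union. Summing over $j$ costs a factor $n$.

**From $\eta$ to the loss.** For $u\le1/2$ we have

$$\log(1/u)-2\le h(u)\le\log(1/u),\qquad -g'(u)\le C/u.\tag{8}$$

Since $g(u_0)\le\tau$, it follows that $u_0\ge ce^{-s}\ge1/n$, and so $t_0\le2u_0$. The function $d(t)$ is nondecreasing and $d(t)/t$ is nonincreasing. Therefore

$$d(t_0)/u_0\le Ce^sd(e^{-s})=Cr.$$

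Let $H_j=C_3\varphi D(t_j)$ for $j=0,1$. On $\mathcal E$ we have $g\ge\bar g-C\sqrt{L/n}$, and $\bar g\ge\tau$ on $[0,u_0]$. By convexity and (8), every $u\in[0,1]$ with $u\le t_0+H_0$ satisfies

$$g(u)\ge\tau-C\sqrt{L/n}-C(1/n+H_0)/u_0>\tau-\Delta,$$

where $\Delta$ is a sufficiently large constant times $\Delta_n$. The last step uses $\varphi\ge L^{-2}$, which gives $\sqrt{L/n}\le r\varphi$ and $1/n\le H_0$. The same bound holds for $u\ge1-t_1-H_1$.

Assume now that $J(\tau-\Delta)\le\alpha$. The two ranges of $u$ are disjoint, since otherwise $J(\tau-\Delta)=1$. Writing $F_n'$ for the analogue of $F_n$ with $1-\eta$, we get

$$F_n(t_0+H_0)+F_n'(t_1+H_1)\le J_n(\tau-\Delta).\tag{9}$$

**Tightness when $\varepsilon\ge20y$.** Note that $y\le3L/n$. By Bernstein's inequality, with probability at least $1-\delta/4$,

$$J_n(\tau-\Delta)\le\alpha+\sqrt{2\alpha y}+y\le\min\{2\alpha+6L/n,\ \alpha+\varepsilon/8\}.$$

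Lemma 4 and (9) give $\hat F(t_0)+\hat F'(t_1)\le\alpha+\varepsilon/4$. Since $\sqrt{\alpha y}$ and $y$ are both at most $\varepsilon/20$, we conclude that $\hat J(\tau)\le\psi(\alpha+\varepsilon/4)\le\alpha+\varepsilon$.

**Tightness when $\varepsilon<20y$.** Here $\alpha<y$ and $\Lambda(\varepsilon)\ge L/2$. Thus $\varphi\ge1/4$ and $H_0\ge2D(t_0)$. Suppose that some $i$ is not high for $t_0$. Then $\eta(\boldsymbol X_i)\le t_0+D(t_0)$, and Lemma 2(i) gives

$$J(\tau-\Delta)\ge\mu\{\eta\le t_0+2D(t_0)\}\ge d(t_0)^{1/\lambda}\ge(L/n)^{1/(\lambda+1)}>\alpha .$$

This is a contradiction. The same argument applies to $t_1$, so $\hat J(\tau)=0$.

In both cases the total failure probability is at most $\delta$. ∎

## E Proof of Theorem 3

We use two priors with matching moments, as in [4, 16, 21]. The additional requirement here is that one prior puts almost no mass below the threshold.

**The distributions.** Let $t<1/2$ solve $h(t)=s$. By (8), $e^{-s-2}\le t\le e^{-s}\le1/e$. Put $d=d(e^{-s})\le e^{-s}$, $D=d/100$ and $N=\lfloor d^{-1/\lambda}\rfloor$. Then $D\le t/13$ and $n^c\le N\le n$.

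Let $\mu$ be uniform on the $2N$ points $\pm(N+j)$, $j\in[N]$. For a number $w\in(0,1)$ chosen below and $x_1,\dots,x_N\in[-1,1]$, set

$$\eta(N+j)=t+D(x_j-w/2),\qquad\eta(-N-j)=1-\eta(N+j).$$

Then $p_+=1/2$. Values at points of the same sign differ by at most $2D\le N^{-\lambda}\le\omega(2N)^{-\lambda}$. For points of opposite signs, the ball in Definition 2 has mass at least $1/2$, and $\omega2^{-\lambda}\ge1$. So all these distributions belong to $\mathcal P$.

The values $\eta(N+j)$ lie in $(0,5t/4]$, and $-h'\ge1/(16t)$ on that interval. With $\Delta=Dw/(32t)\ge crw$, this gives

$$J(\tau)\ge\frac{\#\{j:x_j\le0\}}N,\qquad J(\tau-\Delta)\le\frac{\#\{j:x_j<w\}}N.\tag{10}$$

**An extrapolation inequality.** Put

$$\varepsilon_1=\max\{\varepsilon,N^{-1/4}\},\qquad\alpha_1=\min\{\alpha,\varepsilon_1\},\qquad a_1=\log(1/\varepsilon_1),\qquad K_1=\lceil e^2L\rceil.$$

Let $q=\min\{K_1,\lceil\log(20/\alpha_1)\rceil\}$, with $q=K_1$ if $\alpha_1=0$. Choose

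$$\beta=\frac q{e^2K_1},\qquad z=\frac{a_1}{40q},\qquad w=\beta z^2.$$

We have $c\Lambda(\varepsilon)\le a_1\le q\le C\Lambda(\min\{\alpha,\varepsilon\})$. Hence $z\le1/40$ and $w\ge c\varphi$, so $\Delta\ge c\Delta_n$.

Let $\deg P\le K_1$, and let $P_q$ be the Taylor polynomial of $P$ of degree $q$ at zero. By (7) with $R=q/K_1$, we have $|P-P_q|\le e^{-q}\|P\|$ on $[0,\beta]$. This difference vanishes if $q=K_1$.

A polynomial of degree $q$ that is bounded by one on $[-1,1]$ is bounded by $|T_q|$ outside that interval. Rescaling this fact to $[w,\beta]$ gives

$$|P(0)|\le T_q\Big(\frac{1+z^2}{1-z^2}\Big)\max_{[w,\beta]}|P_q|\le\Big(\frac{1+z}{1-z}\Big)^q\max_{[w,\beta]}|P_q|\le e^{4qz}\max_{[w,\beta]}|P_q|.$$

Therefore

$$|P(0)|\le A_1\max_{[w,1]}|P|+B_1\|P\|,\qquad A_1=\varepsilon_1^{-1/10},\qquad B_1=A_1e^{-q}\,\mathbb I\{q<K_1\}.$$

**The priors.** By the Hahn–Banach and Riesz theorems, there are signed measures $\sigma$ on $[w,1]$ and $\sigma'$ on $[-1,1]$, with total variations at most $A_1$ and $B_1$, such that

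$$P(0)=\int P\,d\sigma+\int P\,d\sigma'\qquad\text{whenever }\deg P\le K_1.$$

The positive measures $5\varepsilon_1(\sigma_++\sigma'_+)$ and $5\varepsilon_1(\delta_0+\sigma_-+\sigma'_-)$ thus have equal moments of orders $0,\dots,K_1$. Their common mass is at most $5\varepsilon_1^{9/10}(1+e^{-1})<1$. Add the missing mass at the point $1$ to obtain probability measures $\Pi_0$ and $\Pi_1$, respectively. These satisfy

$$\Pi_0([-1,w))\le5\varepsilon_1B_1\le\alpha_1/20,\qquad\Pi_1(\{0\})\ge5\varepsilon_1.$$

Fix $\lfloor(\alpha-\alpha_1)N\rfloor$ of the $x_j$ at zero. Draw the others, of which there are at least $N/2$, independently from $\Pi_0$ or from $\Pi_1$.

Under $\Pi_0$, Markov's inequality and (10) give $J(\tau-\Delta)\le\alpha$ with probability at least $19/20$.

Under $\Pi_1$, the number of random $x_j$ equal to zero has mean at least $2.5\varepsilon_1N$ and variance at most $N$. Since $\varepsilon_1\ge N^{-1/4}$, it exceeds $2\varepsilon_1N+1$ with probability $1-o(1)$. In that case $J(\tau)>\alpha+\varepsilon$.

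**Indistinguishability.** Complement the labels at the negative points, and condition on the features. Let $n_j$ be the number of examples at $\pm(N+j)$. Put $t_*=t-Dw/2$ and $v_*=t_*(1-t_*)\ge t/2$. Relative to independent Bernoulli$(t_*)$ labels, the likelihood of these examples is

$$\prod_i\big(1+Dx_j(Y_i-t_*)/v_*\big).$$

Expand this in the orthonormal products of the variables $(Y_i-t_*)/\sqrt{v_*}$. Terms of degree at most $K_1$ have the same average under both priors. By Cauchy–Schwarz, the total variation distance $V_j$ between the two mixtures for these labels satisfies

$$V_j^2\le\sum_{i>K_1}\binom{n_j}i(D^2/v_*)^i.$$

Now $\mathbf E\binom{n_j}i\le(2n/N)^i/i!$, and

$$\frac{2nD^2}{Nv_*}\le8\cdot10^{-4}\,\frac{e^{-s}L}t\le L.$$

Hence $\mathbf EV_j^2\le\sum_{i>K_1}L^i/i!\le\sum_{i>K_1}e^{-i}\le n^{-7}$. Given the features, the two mixtures are products over $j$. Their overall total variation distance is therefore at most $Nn^{-7/2}=o(1)$.

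A valid $\tilde J$ exceeds $\alpha+\varepsilon$ with probability at least $3/4-o(1)$ under the $\Pi_1$ mixture, and hence also under the $\Pi_0$ mixture. Discard the draws from the latter with $J(\tau-\Delta)>\alpha$, which have probability at most $1/20$. Some remaining distribution then has $\tilde J>\alpha+\varepsilon$ with probability at least $7/10-o(1)\ge2/3$. All the distributions used share the same $\mu$ and $p_+$. ∎
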